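\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{obs}[thm]{Observation}
\DeclareMathOperator{\dif}{dif}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\gr}{greedy}

\title{On the Worst Case of the Shortlex Greedy Teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Greedy teacher goes through witnesses in shortlex order and gives each to the earliest consistent concept not yet taught. A theorem of H{\aa}vardstun, Kratochv\'{\i}l, Sunde and Telle yields a lower bound on the number of concepts needed to force a large witness. We show that this bound can be polynomially too small in the domain size $n$, and we determine the right value up to an absolute constant factor. For large $n$, Greedy needs on any class at most one example more than an optimal teacher needs on the binary counting class of the same size. We also compare the two teachers on the same class. Among classes teachable with $s$ examples, $2\le s\le n/5$, the worst excess of Greedy over $s$ is of order $\log s/\log(n/s)$, up to an additive constant. An excess of this order is unavoidable for every teacher that handles concepts online, even with randomization.
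\end{abstract}

\section{Introduction}

A concept class $C$ over $n$ examples can be written as a binary matrix with $n$ columns and one row for each concept. In \emph{machine teaching}, a teacher $T$ represents each concept $c$ by a \emph{witness} $T(c)$, a set of examples labelled as in $c$. The least one can require is that different concepts get different witnesses. The \emph{cost} of $T$ is the size of its largest witness. The smallest possible cost, here denoted $\opt(C)$, is the saturating matching number of Simon and Telle, which characterizes their MAP-based teaching model \cite{MAP,Hierarchy}.

The Greedy teacher of Ferri et al.\ \cite{Greedy} needs no matching algorithm. It scans the witnesses in a fixed order and hands each to the earliest untaught concept consistent with it, if there is one. Following H{\aa}vardstun, Kratochv\'{\i}l, Sunde and Telle \cite{HKST}, we take the order on witnesses to be shortlex, while the order on concepts is arbitrary.

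How many concepts does it take to make Greedy use more than $q$ examples? The approach of \cite{Greedy} is to count backwards, one witness size at a time. If a set $D$ of concepts is still untaught after size $j$, then every witness of size $j$ consistent with a member of $D$ has been spent on a concept outside $D$. The main theorem of \cite{HKST} gives the least possible number of such witnesses. For $|D|=k$ it is attained by the class $H_{n,k}$ of binary representations of $0,\dots,k-1$. Thus each step of the count is best possible, but this leaves open whether the final bound is.

Other bounds have appeared since. Simon \cite{Simon} records that the cost of Greedy is at most $\lceil\log_2|C|\rceil$. Simon and Telle \cite{Hierarchy} bound it by $2\opt(C)$ when $\opt(C)\le n/5$, and by $\lceil 0.83n\rceil$ on the class of all $2^n$ concepts for large $n$. Like the backward count, these bounds allow any order among witnesses of equal size.

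In this paper we use the shortlex order to get tight bounds. First, up to a constant factor, it takes as many concepts to force a large witness from Greedy as from an optimal teacher. Moreover, for large $n$ the worst cost of Greedy on $k$ concepts is $\opt(H_{n,k})$ or $\opt(H_{n,k})+1$. The backward count can miss the first quantity by a power of $n$, and the second by $\Omega(\log n)$.

Second, we ask whether one extra example also suffices when both teachers are given the same class. It does not. For $2\le s\le n/5$ we construct classes with $\opt(C)\le s$ on which Greedy needs $s+\log s/\log(2n/s)-O(1)$ examples. We prove an upper bound on the excess of the same order, with the same leading constant when $n/s\to\infty$. Half of this loss, up to an additive constant, is incurred by every teacher that fixes each witness before seeing the later concepts. In particular it is incurred by Greedy under every order on witnesses chosen in advance. The adversary adapts the nested random sets used by Azar, Naor and Rom \cite{ANR} for online load balancing. Our additional task is to realize such sets by distinct binary concepts, whose consistent witnesses we are not free to choose.

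Section~\ref{sec:two} contains the definitions and the results. In Section~\ref{sec:three} we count the witnesses in an interval of the shortlex order. Sections~\ref{sec:four} and~\ref{sec:five} use this count to bound the cost of Greedy, and Section~\ref{sec:six} gives the constructions.

\section{Statement of the main theorems}\label{sec:two}

We write $[a,b]=\{a,\dots,b\}$, and $\log$ has base 2. A class is a nonempty set $C\subseteq\{0,1\}^n$. A witness is a labelling of a set $Q\subseteq[1,n]$, called its \emph{support}, and its size is $|Q|$. A witness is consistent with a class if it is consistent with some member. Let $\dif(D(Q))$ be the number of different restrictions to $Q$ of members of $D$. The number of witnesses of size $q$ consistent with $D$ is
\[m_q(D)=\sum_{|Q|=q}\dif(D(Q)).\]
Put $h_q(n,k)=m_q(H_{n,k})$, shortened to $h_q(k)$ when $n$ is understood. A subscript $\le q$ denotes the sum over the sizes $0,\dots,q$. We will use the main theorem of \cite{HKST}: for every class $D$ and $0\le q\le n$,
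\begin{equation}\label{eq:hkst}
m_q(D)\ge h_q(|D|).
\end{equation}

In the shortlex order, labelled examples are ordered $(1,0)<(1,1)<(2,0)<\cdots$. Witnesses are written as increasing sequences and compared first by length and then lexicographically. For a class $C$ equipped with an order on its concepts, $\gr(C)$ is the cost of Greedy.

By Hall's theorem, $\opt(C)\le q$ if and only if $m_{\le q}(D)\ge|D|$ for all nonempty $D\subseteq C$. Define
\[K(n,q)=\max\{k\le 2^n:\ h_{\le q}(x)\ge x\text{ for all }1\le x\le k\}.\]
By (\ref{eq:hkst}), all classes of at most $K(n,q)$ concepts have $\opt\le q$, whereas $\opt(H_{n,k})>q$ for $K(n,q)<k\le2^n$. Hence $H_{n,k}$ maximizes $\opt$ among classes of size $k$ (compare \cite[Corollary 4.4]{Hierarchy}).

In the theorems below, $\kappa$ and $n_0$ are sufficiently large absolute constants.

\begin{thm}\label{thm:size}
Let $C$ be an ordered class of $k$ concepts over $n$ examples.
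\begin{enumerate}
\item[(a)] If $n\ge n_0$, then $\gr(C)\le\opt(H_{n,k})+1$.
\item[(b)] If $q\ge1$ and $\gr(C)>q$, then $k\ge K(n,q)/\kappa$.
\end{enumerate}
\end{thm}

If $K(n,q)<2^n$, every teacher has cost above $q$ on $H_{n,K(n,q)+1}$, so (b) is tight up to the constant. The extra example in (a) is needed for each $n\ge3$. Indeed, $h_{\le1}(x)=1+n+\lceil\log x\rceil$ gives $\opt(H_{n,n+3})=1$. Now take the $n+3$ concepts
\[\mathbf 1,\quad \mathbf e_1+\mathbf e_2,\quad \mathbf e_2,\dots,\mathbf e_n,\quad \mathbf e_1,\quad \mathbf 0\]
in this order, where the $\mathbf e_i$ are unit vectors. The first $n+2$ receive $\emptyset$, $(1,1)$, $(1,0),\dots,(n,0)$, and so $\mathbf 0$ needs two examples.

The bound obtained from \cite{Greedy,HKST} is the following. Set $k_{q+1}=1$ and $k_j=\min\{2^n,k_{j+1}+h_j(k_{j+1})\}$ for $j=q,\dots,0$, and let $R(n,q)=k_0$. Then $\gr(C)>q$ implies $|C|\ge R(n,q)$.

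\begin{prop}\label{prop:old}
For $n\ge n_0$, $q=\lfloor n/5\rfloor$ and $t=\lfloor\frac18\log n\rfloor$,
\[R(n,q)\le R(n,q+t)\le 10\,n^{-1/4}K(n,q).\]
\end{prop}

For a class of $K(n,q)$ concepts, the earlier bound therefore allows a cost above $q+t$, while Theorem~\ref{thm:size} gives $q+1$. Next we compare teachers on the same class.

\begin{thm}\label{thm:upper}
Let $2\le s\le n/4$ and let $C$ be an ordered class with $\opt(C)\le s$. Then $\gr(C)\le s+\kappa\log s$. If moreover $n\ge64s$, then
\[\gr(C)\le s+\frac{\log s}{\log(n/(32s))}+\kappa.\]
\end{thm}

An \emph{online teacher} receives the concepts one by one, and must irrevocably give each an unused consistent witness before seeing the next. It may know $n$ and $s$, and it may be randomized.

\begin{thm}\label{thm:lower}
Let $2\le s\le n/5$.
\begin{enumerate}
\item[(a)] For every online teacher there is an ordered class $C$ with $\opt(C)\le s$ on which, with probability at least $0.99$, its cost is at least
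\[s+\frac{\log s}{2\log(2n/s)}-\kappa.\]
\item[(b)] There is an ordered class $C$ with $\opt(C)\le s$ and
\[\gr(C)\ge s+\frac{\log s}{\log(2n/s)}-\kappa.\]
\end{enumerate}
\end{thm}

The proofs fit together as follows.
\begin{center}
\begin{tikzpicture}[every node/.style={draw,rounded corners,font=\small}]
\node (a) at (0,0) {Lemmas \ref{lem:levels}, \ref{lem:double}};
\node (b) at (0,1.6) {Obs.\ \ref{obs:interval}, Lemma \ref{lem:block}};
\node (c) at (4,0) {Lemmas \ref{lem:sets}, \ref{lem:cut}};
\node[fill=black!10] (d) at (7.6,1.6) {Thms.\ \ref{thm:size}, \ref{thm:upper}};
\node[fill=black!10] (e) at (7.6,0) {Thm.\ \ref{thm:lower}};
\draw[->] (b)--(d); \draw[->] (a)--(d);
\draw[->] (a)--(c); \draw[->] (c)--(e);
\end{tikzpicture}
\end{center}

\section{Counting witnesses in an interval}\label{sec:three}

By \cite[Theorem 1]{Greedy}, for any order on witnesses, Greedy returns the same mapping as the procedure that goes through the concepts and gives each its earliest unused consistent witness. So Greedy is an online teacher. This procedure only compares witnesses consistent with a common concept, and these compare in shortlex order exactly as their supports do. The mapping is therefore unchanged if we sort witnesses by support first. From now on we let Greedy process one support at a time, in shortlex order.

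\begin{obs}\label{obs:interval}
Let $\mathcal B$ be an interval of supports, and let $D'$ and $D$ be the sets of untaught concepts just before and just after $\mathcal B$ is processed. Then
\[|D'|\ge|D|+\sum_{Q\in\mathcal B}\dif(D(Q)).\]
\end{obs}

\begin{proof}
Each witness counted by the sum had an untaught consistent concept when its turn came. It was therefore given to a member of $D'\setminus D$.
\end{proof}

We first record how the number of witnesses depends on their size and on the number of concepts.

\begin{lemma}\label{lem:levels}
For every class $D$ and $0\le j<n$,
\[\frac{n-j}{j+1}\le\frac{m_{j+1}(D)}{m_j(D)}\le\frac{2(n-j)}{j+1}.\]
In particular, if $s\le\beta n$ with $\beta<1/2$, then $m_s(D)\ge\frac{1-2\beta}{1-\beta}\,m_{\le s}(D)$.
\end{lemma}

\begin{proof}
A consistent witness of size $j$ extends consistently to each of the other $n-j$ examples in one or two ways. A consistent witness of size $j+1$ arises from exactly $j+1$ such extensions. This gives the first claim. For the second, sum a geometric series with ratio $\beta/(1-\beta)$.
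\end{proof}

\begin{lemma}\label{lem:double}
Let $0\le q<n$, $\beta=q/n$ and $1\le x\le y\le2^n$. Then
\[(1+\beta)^{-\lceil\log(y/x)\rceil}\le\frac{h_q(x)}{h_q(y)}\le(1-\beta/2)^{\lfloor\log(y/x)\rfloor}.\]
In particular, $h_q(x)\ge(1+\beta)^{-1}(x/y)^{\log(1+\beta)}h_q(y)$.
\end{lemma}

\begin{proof}
The case $q=0$ is trivial. Let $q\ge1$ and $x\le2^{n-1}$, and put $u=h_q(n-1,x)$ and $v=h_{q-1}(n-1,x)$. Since $H_{n,x}=\{0\}\times H_{n-1,x}$ and $H_{n,2x}=H_{n-1,x}\times\{0,1\}$, we have $h_q(x)=u+v$ and $h_q(2x)=u+2v$. Lemma~\ref{lem:levels} gives $(n-q)/q\le u/v\le2(n-q)/q$, and hence
\[h_q(2x)\le(1+\beta)h_q(x),\qquad h_q(x)\le(1-\beta/2)h_q(2x).\]
Since $h_q$ is nondecreasing, we also get $h_q(2^n)\le(1+\beta)h_q(x)$ for $x>2^{n-1}$. The lemma follows by repeated doubling and monotonicity.
\end{proof}

For $P\subseteq[1,L]$, the \emph{block} $\mathcal B(P,L,r)$ consists of the supports $P\cup U$ with $U\subseteq[L+1,n]$ and $|U|=r$. Of two supports of equal size, the earlier one contains the least element of their symmetric difference. Thus every block is an interval. The next lemma shows that a block with small $L$ carries a substantial share of the witnesses of every class. This lets us apply Observation~\ref{obs:interval} many times within one witness size.

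\begin{lemma}\label{lem:block}
For every class $D$, $P\subseteq[1,L]$ and $s\le r\le n-L$,
\[\sum_{Q\in\mathcal B(P,L,r)}\dif(D(Q))\ \ge\ \frac{\binom{n-L}{r}}{\binom ns}\Bigl(1+\frac sn\Bigr)^{|P|-L}m_s(D).\]
If $s,L\le n/4$, the right side is at least $e^{-3sL/n}\,m_s(D)\binom{n-L}{r}/\binom{n-L}{s}$.
\end{lemma}

\begin{proof}
Let $a(j)$ be the mean of $\dif(D(P\cup U))$ over the $j$-subsets $U$ of $[L+1,n]$. It is nondecreasing in $j$, and the left side equals $\binom{n-L}{r}a(r)$. Let $Q$ be a uniformly random $s$-subset of $[1,n]$, and let $S=Q\cap[1,L]$. Then
\[\dif(D(Q))\le2^{|S\setminus P|}\dif\bigl(D(P\cup(Q\setminus S))\bigr).\]
Given $S$, the last factor has mean $a(s-|S|)\le a(r)$. Moreover,
\[\mathbb E\,2^{|S\setminus P|}=\sum_{V\subseteq[1,L]\setminus P}\Pr[V\subseteq Q]\le(1+s/n)^{L-|P|}.\]
Thus $m_s(D)/\binom ns\le(1+s/n)^{L-|P|}a(r)$, which is the first claim. The second follows from $1+s/n\le e^{s/n}$ and
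\begin{equation}\label{eq:product}
\frac{\binom{n-L}{s}}{\binom ns}=\prod_{l=0}^{L-1}\Bigl(1-\frac{s}{n-l}\Bigr),
\end{equation}
since for $s,L\le n/4$ each factor is at least $1-\frac{4s}{3n}\ge e^{-2s/n}$.
\end{proof}

We will also use some standard estimates. There are at most $(2en/q)^q$ witnesses of size at most $q$. By the entropy bound on binomial sums, there are at most $2^{0.93n}$ of size at most $n/5$. Finally, for large $n$,
\begin{equation}\label{eq:cube}
\opt(C)\le0.23n\quad\text{for every class }C.
\end{equation}
This follows from \cite[Theorem 9]{MSSZ}. Directly, for $j=\lfloor0.23n\rfloor$ we have $2^j\binom nj\ge2^n$, and the consistency graph between $\{0,1\}^n$ and the witnesses of size $j$ is biregular, so Hall's condition holds.

\section{Proving Theorem \ref{thm:size}}\label{sec:four}

\begin{proof}[Proof of part (a)]
We may assume $k\ge2$. Let $s=\opt(H_{n,k})$, so that $1\le s\le0.23n$ by (\ref{eq:cube}). We have $h_{\le s}(k)\ge k$, and so $h_s(k)\ge0.7k$ by Lemma~\ref{lem:levels}.

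Suppose that $\gr(C)>s+1$, and put $I=\lceil\log n\rceil$. The supports of size $s+1$ begin with the blocks $\mathcal B(\{i\},i,s)$ for $i=1,\dots,I$. Let $x_0$ be the number of untaught concepts before the first of these blocks, and $x_i\ge1$ the number after the $i$th.

For large $n$ and $i\le I$, (\ref{eq:product}) gives $\binom{n-i}{s}/\binom ns\ge0.765^i$. Observation~\ref{obs:interval}, Lemma~\ref{lem:block} and (\ref{eq:hkst}) now give
\[x_{i-1}-x_i\ge0.765^i\cdot1.23^{1-i}\,h_s(x_i)\ge0.7\cdot0.62^i\,(x_i/k)^{0.3}\,k,\]
where the last step uses Lemma~\ref{lem:double} and $\log1.23<0.3$. Put $z_i=5\cdot2^ix_i/k$. Since $5^{0.3}<1.75$ and $2^{0.3}<1.24$, multiplying by $5\cdot2^{i-1}/k$ yields
\[z_{i-1}\ge z_i/2+z_i^{0.3}.\]
We have $z_I\ge2^{-n}$. Using only the second term, we get $z_2\ge2^{-n\cdot0.3^{I-2}}\ge0.9$ for large $n$. Using both terms, we then get $z_1>1.4$ and $z_0>1.8$. Hence $x_0>0.36k$.

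In particular $\lceil\log(k/x_0)\rceil\le2$. Apply Observation~\ref{obs:interval} to all supports of size at most $s$, followed by (\ref{eq:hkst}) and Lemma~\ref{lem:double}. This gives
\[k\ge x_0+h_{\le s}(x_0)\ge x_0+1.23^{-2}h_{\le s}(k)>0.36k+0.66k,\]
a contradiction.
\end{proof}

\begin{proof}[Proof of part (b)]
Put $K=K(n,q)$, and assume $k\le K$. Bounded $n$ is covered by the choice of $\kappa$. For large $n$, part (a) and (\ref{eq:cube}) show that $q\le n/4$. If $q\le3$, then
\[k>\sum_{j\le q}\binom nj\ge h_{\le q}(K)/8\ge K/8.\]

So let $q\ge4$. Put $\ell=\lfloor n/q\rfloor$, $I=\lfloor q/4\rfloor$ and $\gamma=\log(1+q/n)<1/3$. Note that $I\ell\le n/4$. For $0\le i\le I$, let $x_i\ge1$ be the number of untaught concepts after all supports of size less than $q$, and all supports of size $q$ with least element at most $i\ell$, have been processed.

Between $x_{i-1}$ and $x_i$, Greedy processes the $\ell$ blocks $\mathcal B(\{L\},L,q-1)$ with $(i-1)\ell<L\le i\ell$. Observation~\ref{obs:interval}, Lemma~\ref{lem:block} with $s=r=q-1$, and (\ref{eq:hkst}) give
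\[x_{i-1}\ge\ell e^{-3i}h_{q-1}(x_i).\]
By Lemma~\ref{lem:levels}, $\ell h_{q-1}(x_i)\ge\frac{\ell q}{2n}h_q(x_i)\ge\frac38h_q(x_i)$ and $h_q(K)\ge\frac23K$. By Lemma~\ref{lem:double}, $h_q(x_i)\ge\frac45(x_i/K)^\gamma h_q(K)$. Together these give
\[x_{i-1}/K\ge\tfrac15e^{-3i}(x_i/K)^\gamma.\]
Thus $u_i=\ln(K/x_i)$ satisfies $u_{i-1}\le5i+\gamma u_i$, and $u_I\le\ln K\le q\ln(2en/q)$. Since $\gamma\ln(2en/q)<2$ for $q\le n/4$, we obtain
\[u_0\le5\sum_{i\ge1}i\,3^{1-i}+2q\cdot3^{1-\lfloor q/4\rfloor}.\]
The right side is bounded by an absolute constant, and $k\ge x_0=Ke^{-u_0}$.
\end{proof}

We finish the section with the comparison to the earlier bound.

\begin{proof}[Proof of Proposition~\ref{prop:old}]
The first inequality holds because each step of the recursion is monotone. Put $K=K(n,q)$. We have $K\le h_{\le q}(K)\le2^{0.93n}$, so the maximality of $K$ gives $h_{\le q}(K)\le h_{\le q}(K+1)\le K$. Hence $K\ge\binom nq\ge2^{n/5}$. By Lemma~\ref{lem:levels}, $h_j(K)\le4^{j-q}K$ for $j\le q$, and $h_j(K)\le10^tK$ for $j\le q+t$.

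Run the recursion for $R(n,q+t)$, and put $y_j=k_j/K$. For $q-t<j\le q+t$ we have $1-\frac{j}{2n}\le2^{-1/8}$. So Lemma~\ref{lem:double} gives $y_j\le3\cdot10^t\,y_{j+1}^{1/8}$ as long as $y_{j+1}\le1$. By induction on $i\le2t$, using $8^{2t}\le n^{3/4}$,
\[y_{q+t+1-i}\le9\cdot100^tK^{-8^{-i}}\le9n\,2^{-n^{1/4}/5}\le4^{-t}.\]
Each remaining step $j\le q-t$ adds at most $4^{j-q}$, as the values stay below 1. Therefore $y_0\le\frac73\cdot4^{-t}\le10n^{-1/4}$.
\end{proof}

\section{Proving Theorem \ref{thm:upper}}\label{sec:five}

Here Hall's condition for $C$ takes the place of (\ref{eq:hkst}). It implies that each block teaches a fixed fraction of the remaining concepts.

\begin{proof}
First suppose that $s$ is below a given constant. For large $n$ we have $|C|\le2^s\sum_{j\le s}\binom nj\le\binom n{s+1}$, so $\gr(C)\le s+1$. For bounded $n$ the theorem is trivial. We may thus assume that $s$ is large.

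Put $\ell=\lfloor n/s\rfloor\ge4$. Let $t\ge1$ and $u\ge0$ be integers of size $O(\log s)$, to be chosen below, and put $L=t\ell$. As $s$ is large, $L\le n/10$ and $s+u\le0.3n$. Hence $\binom{n-L}{s+u}\ge2^u\binom{n-L}{s}$.

Every nonempty $D\subseteq C$ has $m_s(D)\ge\frac23m_{\le s}(D)\ge\frac23|D|$. By Observation~\ref{obs:interval} and Lemma~\ref{lem:block}, each block $\mathcal B(P,L,s+u)$ with $|P|=t$ divides the number of untaught concepts by at least $1+\mu$, where
\[\mu=\tfrac23\,2^ue^{-3t}.\]
There are $\binom Lt\ge\ell^t$ such blocks. So if $\gr(C)>s+t+u$, then
\begin{equation}\label{eq:growth}
(1+\mu)^{\ell^t}\le|C|\le(2en/s)^s.
\end{equation}

For the first bound, take $t=\lceil\log s\rceil+2$ and $u=5t$. Then $\mu\ge1$ and $\ell^t\ge s\ell^2>s\log(2en/s)$, contradicting (\ref{eq:growth}).

For the second, put $\rho=n/(32s)\ge2$, and take $u=0$ and $t=\lceil\log s/\log\rho\rceil+5$. Now $\ln(1+\mu)\ge e^{-3t}/3$ and $\ell e^{-3}\ge\rho$. Thus (\ref{eq:growth}) implies $s\rho^5\le\rho^t\le3s\ln(64e\rho)$, which is false for $\rho\ge2$.
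\end{proof}

\section{Proving Theorem \ref{thm:lower}}\label{sec:six}

Adding one concept raises $\opt$ by at most one, and $\opt(\{0,1\}^n)>n/5$. So some class has $\opt(C)=s$. This proves the theorem whenever $\log s/\log(2n/s)$ is below a given constant. We may therefore assume that this ratio is at least 10, that $n$ is large, and that $\sqrt n\le s\le n/5$.

Put $I=\lfloor n/20\rfloor$. A \emph{chain} is a sequence of subcubes $F_0\supset F_1\supset\dots\supset F_I$ of $\{0,1\}^n$, where $F_i$ has $i$ fixed coordinates. Define
\[W_i=h_s(2^{n-i})=m_s(F_i),\qquad N_i=\frac{s}{8n}W_i.\]
By Lemma~\ref{lem:double},
\begin{equation}\label{eq:W}
W_i/1.2\le W_{i+1}\le\Bigl(1-\frac{s}{2n}\Bigr)W_i.
\end{equation}
Let $\lambda_j=4^{j-s}$ for $j\le s$, and $\lambda_j=(2n/s)^{j-s}$ for $j>s$. By Lemma~\ref{lem:levels}, for $t\ge0$,
\begin{equation}\label{eq:lambda}
m_j(F_i)\le\lambda_jW_i,\qquad\sum_{j\le s+t}\lambda_j\le2(2n/s)^t.
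\end{equation}

Our classes will have at most about $N_i$ concepts drawn from each $F_i$. A teacher who knows the chain can serve them with witnesses that are of no use further down the chain. We use Hall's theorem in the following form. If each vertex on one side of a bipartite graph can spread weight 1 over its neighbours so that no vertex receives more than 1, then some matching covers that side.

\begin{lemma}\label{lem:sets}
There are disjoint sets $A_0,\dots,A_{I-1}\subseteq\{0,1\}^n$ such that:
\begin{enumerate}
\item[(i)] if a subcube $F$ has $i+f$ fixed coordinates, where $0\le f\le s+\log n$, then $|A_i\cap F|\ge2^{-f-1}N_i$;
\item[(ii)] for every chain, the class $C=\bigcup_{i<I}(A_i\cap F_i)$ has $\opt(C)\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Independently for each vector, put it in at most one of the sets, choosing $A_i$ with probability $2^{i-n}N_i$. These probabilities sum to at most $n2^{-0.02n}<1$. If $F$ has $i+f$ fixed coordinates, then $|A_i\cap F|$ is binomial with mean $2^{-f}N_i$. By the Chernoff bound,
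\begin{equation}\label{eq:chernoff}
\tfrac34\,2^{-f}N_i-n^2\le|A_i\cap F|\le\tfrac54\,2^{-f}N_i+n^2
\end{equation}
fails with probability $e^{-\Omega(n^2)}$. There are only $3^n$ subcubes, so we can fix sets satisfying (\ref{eq:chernoff}) for all $i$ and $F$. Since $W_i\ge\binom ns\ge5^s$ and $s\ge\sqrt n$, we have $2^{-f}N_i\ge n^4$ whenever $f\le s+\log n$. This proves (i).

For (ii), put $F_{I+1}=\emptyset$. For $0\le l\le I$, let $G_l$ be the subcube $F_l\setminus F_{l+1}$. Let $\mathcal W_l$ be the set of witnesses of size $s$ consistent with $F_l$ but not with $F_{l+1}$. These sets are disjoint, and $|\mathcal W_l|\ge\frac{s}{2n}W_l=4N_l$ by (\ref{eq:W}).

For $w\in\mathcal W_l$, let $f(w)$ be the number of free coordinates of $G_l$ in its support. Exactly $2^{f(w)}$ members of $\mathcal W_l$ have this support, and each $c\in G_l$ is consistent with exactly one of them. So if $c\in C\cap G_l$ sends weight $2^{f(w)}/|\mathcal W_l|$ to every consistent $w\in\mathcal W_l$, it sends 1 in total.

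Fix $w\in\mathcal W_l$, and put $f=f(w)\le s$. The concepts sending weight to $w$ belong to sets $A_i$ with $i\le l$. They lie in a subcube with at least $l+f$ fixed coordinates. By (\ref{eq:chernoff}) and (\ref{eq:W}), their number is at most
\[\sum_{i\le l}\Bigl(\tfrac54\,2^{i-l-f}N_i+n^2\Bigr)\le\tfrac54\,2^{-f}N_l\sum_{d\ge0}0.6^d+n^3\le4\cdot2^{-f}N_l.\]
Hence $w$ receives at most $4N_l/|\mathcal W_l|\le1$.
\end{proof}

An online teacher cannot tell which witnesses will be needed later.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Put
\[t=\Bigl\lfloor\frac{\log s}{2\log(2n/s)}\Bigr\rfloor-5,\qquad q=s+t,\qquad b=\lfloor n/\sqrt s\rfloor\le I.\]
Then $0\le t\le\log n$ and $(2n/s)^t\le10^{-5}\sqrt s$. Choose a random chain by repeatedly fixing a uniformly random free coordinate to a uniformly random bit. Present the batches $A_0\cap F_0,\dots,A_{b-1}\cap F_{b-1}$ in turn, each in numerical order. By Lemma~\ref{lem:sets}, the resulting class has $\opt\le s$, and batch $i$ has at least $N_i/2$ concepts.

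Let $p$ be the probability that the teacher has cost at most $q$. Let $Z$ be the number of used witnesses that have size at most $q$ and are consistent with $F_b$. By (\ref{eq:lambda}), we always have $Z\le2(2n/s)^tW_b$.

Condition on the teacher's random choices and on $F_0,\dots,F_i$. This determines the witnesses of batch $i$, and they are consistent with $F_i$. One of size at most $q$ stays consistent at each further step up to $F_b$ with conditional probability at least $\theta=1-\frac{q}{2(n-b)}$. With probability at least $p$, all witnesses of batch $i$ have size at most $q$. Therefore
\[\mathbb EZ\ge p\sum_{i<b}\theta^{b-i}N_i/2.\]
Put $\eta=\frac q{n-b}-\frac sn$. Then $\theta\ge(1-\frac s{2n})(1-\eta)$, and
\[b\eta=\frac{b(tn+sb)}{n(n-b)}\le\frac{1+t/\sqrt s}{1-1/\sqrt s}\le2.\]
So (\ref{eq:W}) gives $\theta^{b-i}W_i\ge(1-2/b)^bW_b\ge W_b/10$. It follows that
\[2(2n/s)^tW_b\ge\mathbb EZ\ge p\,\frac{bs}{160n}W_b\ge p\,\frac{\sqrt s}{200}W_b,\]
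and thus $p\le0.004$. By averaging, there is a fixed chain for which the teacher has cost above $q$ with probability at least $0.99$.
\end{proof}

Against Greedy we can use a much longer chain. From now on, let $F_i$ consist of the vectors whose last $i$ coordinates are 0, and put
\[t=\Bigl\lfloor\frac{\log s}{\log(2n/s)}\Bigr\rfloor-4,\qquad q=s+t.\]
Then $0\le t\le\log n$ and $(2n/s)^t\le10^{-4}s$. For a family $\mathcal J$ of supports, the number of witnesses consistent with $F_i$ and supported in $\mathcal J$ is
\[\omega_i(\mathcal J)=\sum_{Q\in\mathcal J}2^{|Q\cap[1,n-i]|}.\]

\begin{lemma}\label{lem:cut}
The supports of size at most $q$ can be cut into consecutive intervals $\mathcal J_0,\dots,\mathcal J_{b-1}$, with $b<I$, such that $\omega_i(\mathcal J_i)\le N_i/2$ for all $i$.
\end{lemma}

\begin{proof}
Let $\mathcal J_0$ consist of all supports of size at most $s-\log n$. By (\ref{eq:lambda}), $\omega_0(\mathcal J_0)\le2n^{-2}W_0\le N_0/2$. At most $2\log n+1$ sizes $j$ remain, all with $s/2\le j\le n/4$. We treat them in increasing order.

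Fix such a $j$, and put $L=\lceil n/2\rceil$. We will cut only between the blocks $\mathcal B(P,L,j-|P|)$. For $i\le I$, let $\pi_i$ be the probability distribution on $j$-sets $Q$ proportional to $\omega_i$. Given $a=|Q\cap[1,L]|$, the set $Q\cap[1,L]$ is a uniformly random $a$-set, independent of $Q\setminus[1,L]$. We need two facts.

\medskip\noindent\textbf{Fact 1.} \emph{Each block has $\pi_i$-measure at most $2/n$.}

If $P\ne\emptyset$, the measure is at most $1/\binom L{|P|}\le1/L$. For $P=\emptyset$, take $Q\subseteq[L+1,n]$ and subtract $L$ from any subset of its elements. This gives $2^j$ sets of at least the same weight, and different $Q$ give disjoint families. So the measure is at most $2^{-j}\le2/n$.

\medskip\noindent\textbf{Fact 2.} \emph{If $\mathcal R$ is a final segment of the $j$-sets made of whole blocks, then $\pi_{i+1}(\mathcal R)\le\pi_i(\mathcal R)$ for $i<I$.}

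We get $\pi_{i+1}$ from $\pi_i$ by halving the weight of the sets containing $n-i$ and normalizing. So it suffices to show that the events $Q\in\mathcal R$ and $n-i\in Q$ are nonnegatively correlated under $\pi_i$. They are independent given $a$, because $n-i>L$.

The first event has the form $\sum_{y\in Q\cap[1,L]}2^{-y}\le\tau$, so its conditional probability is nonincreasing in $a$. The second has conditional odds $2g_{j-a-1}/g_{j-a}$, where
\[\sum_rg_rz^r=(1+2z)^{n-i-L-1}(1+z)^i,\qquad g_{-1}=0.\]
This polynomial has only real roots and degree at least $j$. Its coefficients are positive, and log-concave by Newton's inequalities, so the odds are also nonincreasing in $a$. Two nonincreasing functions of $a$ are nonnegatively correlated, which proves Fact 2.

\medskip
Put $\varepsilon_j=s/(32n\lambda_j)$, and note that $\varepsilon_j\ge2/n$. When $i$ is the next index, let $\mathcal J_i$ be the longest initial run of remaining blocks of $j$-sets with $\pi_i$-measure at most $2\varepsilon_j$. By (\ref{eq:lambda}),
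\[\omega_i(\mathcal J_i)\le2\varepsilon_j\lambda_jW_i=N_i/2.\]
By Fact 1, $\mathcal J_i$ either exhausts the $j$-sets or has measure at least $\varepsilon_j$. By Fact 2, passing to $\pi_{i+1}$ does not increase the measure of what is left. So size $j$ takes at most $1+1/\varepsilon_j$ intervals. The total number of intervals is at most
\[2\log n+2+\frac{32n}{s}\cdot2(2n/s)^t\le2\log n+2+0.0064n<I.\]
In particular the process ends before the indices run out.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take the intervals of Lemma~\ref{lem:cut}. Let $\mathcal V_i$ be the set of witnesses consistent with $F_i$ and supported in $\mathcal J_i$. Let each $w\in\mathcal V_i$ spread weight 1 evenly over the members of $A_i\cap F_i$ consistent with it. If $w$ has support $Q$ and $f=|Q\cap[1,n-i]|$, there are at least $2^{-f-1}N_i$ such members, by Lemma~\ref{lem:sets}(i).

A concept is consistent with one witness on each support, so it receives at most $2\omega_i(\mathcal J_i)/N_i\le1$. Since the $A_i$ are disjoint, we can choose distinct concepts $c_w\in A_i\cap F_i$ consistent with $w$, for all $i<b$ and $w\in\mathcal V_i$.

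Let $C$ consist of the concepts $c_w$, sorted by the support of $w$, followed by one concept $c^*\in A_b\cap F_b$. By Lemma~\ref{lem:sets}(ii), $\opt(C)\le s$.

Run Greedy concept by concept. We show by induction that $c_w$ receives $w$. Let $w\in\mathcal V_i$. An earlier witness consistent with $c_w$ has an earlier support, lying in $\mathcal J_l$ for some $l\le i$. As $c_w\in F_i\subseteq F_l$, that witness belongs to $\mathcal V_l$ and has been used. The witness $w$ itself is still unused, so $c_w$ takes it.

In the same way, every witness of size at most $q$ consistent with $c^*$ has been used when $c^*$ arrives. Hence $\gr(C)>q$.
\end{proof}

\section{Conclusion}

For large domains, the binary counting class is the worst case for the shortlex Greedy teacher to within one example, and no teacher improves on Greedy's worst case by more than that example. On individual classes Greedy can lose logarithmically many examples, and so can every online teacher.

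Two questions remain. We do not know whether Theorem~\ref{thm:size}(a) holds for every $n$. Also, let both $n/s$ and $\log s/\log(n/s)$ tend to infinity. The worst excess of Greedy is then $(1+o(1))\log s/\log(n/s)$, while our lower bound for all online teachers is half of this. Is there an online teacher with a leading constant below 1?

\begin{thebibliography}{9}

\bibitem{ANR}
Yossi Azar, Joseph Naor, and Raphael Rom.
\newblock The competitiveness of on-line assignments.
\newblock {\em Journal of Algorithms}, 18(2):221--237, 1995.

\bibitem{Greedy}
C\`esar Ferri, Dario Garigliotti, Brigt H{\aa}vardstun, Jos\'e Hern\'andez-Orallo, and Jan Arne Telle.
\newblock When redundancy matters: Machine teaching of representations, 2024.
\newblock arXiv:2401.12711.

\bibitem{HKST}
Brigt H{\aa}vardstun, Jan Kratochv\'{\i}l, Joakim Sunde, and Jan Arne Telle.
\newblock On a combinatorial problem arising in machine teaching.
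\newblock In {\em Proceedings of ICML 2024}, PMLR 235, pages 47305--47313.
\newblock arXiv:2402.04907.

\bibitem{MSSZ}
Farnam Mansouri, Hans U. Simon, Adish Singla, and Sandra Zilles.
\newblock On batch teaching with sample complexity bounded by VCD.
\newblock In {\em Advances in Neural Information Processing Systems 35}, 2022.

\bibitem{Simon}
Hans U. Simon.
\newblock Greedy matchings in bipartite graphs with ordered vertex sets, 2024.
\newblock arXiv:2402.06729.

\bibitem{MAP}
Hans U. Simon and Jan Arne Telle.
\newblock MAP- and MLE-based teaching, 2023.
\newblock arXiv:2307.05252.

\bibitem{Hierarchy}
Hans U. Simon and Jan Arne Telle.
\newblock The hierarchy of saturating matching numbers, 2025.
\newblock arXiv:2503.14061.

\end{thebibliography}

\end{document}
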